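# Sharp Velocity Error Control for Oseen PINNs with Unrestricted Pressure Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for consistent physics-informed neural networks (CPINNs) in velocity–pressure form require a smoothness bound that involves the pressure network. We determine what remains when this requirement is dropped. We treat the Oseen problem with constant viscosity on $(0,1)^d$, $d=2,3$. The force and the velocity part of the momentum residual are bounded in $B^s_{p,\infty}$, with $1\le p\le\infty$ and $s>\max\{1,d/p\}$. Suppose the momentum residual has discrete $L^\gamma$ norm at most $\delta$ on a tensor grid of $m$ points, and the pressure is a shallow ReLU$^\kappa$ network with $n\ge2\kappa$ neurons and arbitrary weights. For divergence-free velocities with exact boundary values, the worst-case $\boldsymbol H^1$ error is then of order
$$\min\big\{1,\ (n\delta)^{\theta}+(n\,m^{-1/d})^{\tau}\big\},\qquad \tau=s-\tfrac1p,\quad \theta=\tfrac{\tau}{\tau+1/\gamma}.$$
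The upper bound uses only the number of oscillations of the pressure along lines, which is bounded for every fixed tanh architecture. The lower bound comes from a shear force that the pressure gradient imitates at the collocation points. With depth, $O(\log m)$ ReLU neurons give zero loss and an error of order one. No choice of points improves the term $(n\delta)^\theta$, and random points attain it with high probability once $\delta$ exceeds an explicit sampling error.

**Key words.** Physics-informed neural networks; Oseen problem; collocation; pressure robustness; lower bounds.

**MSC codes.** 41A25, 65N15, 65N35, 68T07, 76D07

## 1. Introduction

The Oseen equations describe a viscous incompressible fluid transported by a given field. On $\Omega=(0,1)^d$, $d=2,3$, with boundary $\Gamma$, the velocity $\boldsymbol u$ and the pressure $\pi$ satisfy
$$
\mathcal A\boldsymbol u+\nabla\pi=\boldsymbol f,\quad \nabla\cdot\boldsymbol u=0\ \text{ in }\Omega,\qquad \boldsymbol u=\boldsymbol g\ \text{ on }\Gamma, \tag{1.1}
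$$
where $\mathcal A\boldsymbol v=-\nu\Delta\boldsymbol v+(\boldsymbol\beta\cdot\nabla)\boldsymbol v+\sigma\boldsymbol v$. We assume that $\nu>0$ is constant, $\boldsymbol\beta\in\boldsymbol W^{1,\infty}(\Omega)$, $\sigma\in L^\infty(\Omega)$ and $\sigma-\frac12\nabla\cdot\boldsymbol\beta\ge0$. The datum $\boldsymbol g\in\boldsymbol H^{1/2}(\Gamma)$ has zero flux. Adding a gradient to $\boldsymbol f$ leaves $\boldsymbol u$ unchanged, and velocity estimates that respect this invariance are called pressure-robust [14].

PINNs [18] minimize residuals at finitely many points. Bonito, DeVore, Petrova and Siegel [3] introduced consistent losses, which control the error up to an optimal recovery rate. Mishra and Khan [17] carried this framework over to (1.1). For a trial pair $(\boldsymbol v,q)$, their Theorems 3.5 and 4.2 have an interior remainder of order $m^{-s/d}$, multiplied by a Besov norm of $\mathcal A\boldsymbol v+\nabla q$. They regard these formulations as not pressure-robust and pass to the curl of the residual, which requires derivatives of the data. We ask how far their velocity–pressure estimates can be improved without changing the loss. Does the sampled residual control the velocity if no norm of $q$ is bounded?

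Some restriction on the trial functions is known to be necessary. Doumèche, Biau and Boyer [8] and Langer [15] show that a PINN can minimize its loss and still have an arbitrarily large error. The remedies include weight penalties [8], Besov bounds [3, 17], and inverse inequalities imposed on the full residual (Ling, Ma and Sun [16]). Each makes the sampled residual represent the continuous one. This is impossible in our setting, because two pressure neurons can make the continuous residual arbitrarily large without changing any sample.

The question is also related to Alberti's Lusin theorem [1], recently refined in [7]. It says that any Borel vector field agrees with a gradient outside a set of small measure. In the other direction, Chambolle, Giacomini and Ponsiglione [5] bound the curl of a bounded approximate gradient by the size of the jump set. Our lower bound uses Alberti's idea of putting the defect in thin layers. Our upper bound is in the spirit of [5], but has only point samples and an averaged residual to work with.

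### 1.1. Novel contribution

Under the Besov assumptions of Section 2, we prove the following.

- **An estimate with no pressure norm.** If the pressure has at most $D$ oscillations on each axis-parallel line, the velocity error on a grid of spacing $h$ is $\lesssim(D\delta)^\theta+(Dh)^\tau$, plus the divergence and boundary errors (Theorem 3.1). For a fixed ReLU$^\kappa$ or tanh architecture, $D$ does not depend on the weights.
- **A matching lower bound.** For shallow ReLU$^\kappa$ networks the estimate is sharp simultaneously in the width, the loss and the grid size (Theorem 4.3). Zero loss forces convergence exactly when the width is $o(m^{1/d})$, far below the number of samples. At fixed width the rate is $m^{-(s-1/p)/d}$.
- **The effect of depth.** For ReLU networks of width $W$ and depth $L$, the role of $D$ is played by a quantity between $W^{cL}$ and $(W+1)^L$, once $W$ and $L$ exceed fixed constants. For positive loss tolerances the lower bound also holds for tanh networks.
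- **Other point sets.** The loss term of the lower bound holds for every point set. For independent uniform points we prove the corresponding upper bound up to a sampling error (Theorem 5.1).

These are statements about what a given loss value guarantees. We make no claim about the values that training reaches.

### 1.2. Outline of the paper

Section 2 fixes the notation and the pressure classes. Sections 3 and 4 contain the upper and lower bounds. Section 5 treats random points, and Section 6 gives two examples. Two longer proofs are placed in the appendices.

## 2. Function spaces and numerical framework

### 2.1. Function spaces

Fix $1\le p\le\infty$, $s>\max\{1,d/p\}$, $1\le\gamma<\infty$ and an integer $k>s$. Set
$$
\tau=s-\frac1p,\qquad \theta=\frac{\tau}{\tau+1/\gamma}.
$$
Let $\mathcal B=[B^s_{p,\infty}(\Omega)]^d$, with norm $\|\boldsymbol r\|_{L^p}+\sup_{t>0}t^{-s}\omega_k(\boldsymbol r,t)_p$, where $\omega_k$ is the modulus of smoothness. This space embeds in $[C(\overline\Omega)]^d$.

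Constants in $\lesssim$ and $\asymp$ depend only on $d,s,p,\gamma,k$, the coefficients of $\mathcal A$, and the activation power $\kappa$. Distances between points are measured in the maximum norm.

Let $\boldsymbol V=\{\boldsymbol z\in\boldsymbol H^1_0(\Omega):\nabla\cdot\boldsymbol z=0\}$, with dual $\boldsymbol V'$. For $\boldsymbol v\in\boldsymbol H^1(\Omega)$ put
$$\mathcal C(\boldsymbol v)=\|\nabla\cdot\boldsymbol v\|_{L^2(\Omega)}+\|\boldsymbol g-\boldsymbol v\|_{\boldsymbol H^{1/2}(\Gamma)}.$$
Then
$$
\|\boldsymbol u-\boldsymbol v\|_{\boldsymbol H^1}\asymp\|\boldsymbol f-\mathcal A\boldsymbol v\|_{\boldsymbol V'}+\mathcal C(\boldsymbol v). \tag{2.1}
$$
Indeed, some field of $\boldsymbol H^1$ norm $\lesssim\mathcal C(\boldsymbol v)$ has the same trace and divergence as $\boldsymbol u-\boldsymbol v$ [12, Chapter I]. Subtracting it and using the coercivity of $\mathcal A$ on $\boldsymbol V$ gives $\lesssim$. The reverse inequality follows from continuity.

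### 2.2. The sampled residual and the worst-case error

For points $\mathcal X=\{x_1,\dots,x_m\}\subset\overline\Omega$ define
$$
\|\boldsymbol y\|_{\gamma,\mathcal X}=\Big(\frac1m\sum_{i=1}^m|\boldsymbol y(x_i)|^\gamma\Big)^{1/\gamma}.
$$
The momentum term of the CPINN loss in [17] is equivalent to $\|\boldsymbol f-\mathcal A\boldsymbol v-\nabla q\|_{\gamma,\mathcal X}^2$. The usual PINN has $\gamma=2$. The other terms of the loss do not involve $q$, so we keep them in their continuous form $\mathcal C(\boldsymbol v)$. See [3] for their discretization.

The tensor grid is $\mathcal X_h=h\mathbb Z^d\cap\overline\Omega$, where $h=1/N$, $N\ge4$, and $m=(N+1)^d$.

For a class $\mathcal Q$ of pressures, we define the worst-case error
$$
\mathcal E(\mathcal Q,\mathcal X,\delta)=\sup\|\boldsymbol u-\boldsymbol v\|_{\boldsymbol H^1}.
$$
The supremum is over all data $(\boldsymbol f,\boldsymbol g)$ and all $(\boldsymbol v,q)\in\boldsymbol H^1(\Omega)\times\mathcal Q$ such that
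$$
\|\boldsymbol f\|_{\mathcal B}\le1,\qquad\|\mathcal A\boldsymbol v\|_{\mathcal B}\le1,\qquad\mathcal C(\boldsymbol v)=0,\qquad\|\boldsymbol f-\mathcal A\boldsymbol v-\nabla q\|_{\gamma,\mathcal X}\le\delta .
$$
By (2.1), we always have $\mathcal E\lesssim1$.

### 2.3. Pressure classes

**Definition 2.1.** Let $D\ge1$ be an integer. A function $q\in C(\overline\Omega)$ belongs to $\mathcal Q(D)$ if every axis-parallel unit segment in $\overline\Omega$ splits into at most $D$ intervals with the following property. In the interior of each interval, the restriction of $q$ is $C^{k+1}$, and its derivative of order $k+1$ is everywhere $\ge0$ or everywhere $\le0$.

The class is invariant under multiplication by scalars, so it bounds no norm of $q$. We write $\nabla q$ for the vector of partial derivatives and assign the value zero where one does not exist. Any other convention works in Sections 3 and 4.

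Let $\mathcal N_n^\kappa$ be the class of functions $c_0+\sum_{j=1}^nc_j(a_j\cdot x+b_j)_+^\kappa$, with $\kappa\ge1$ an integer. Let $\mathcal N^{\rm ReLU}_{W,L}$ and $\mathcal N^{\tanh}_{W,L}$ be the fully connected networks with $L$ hidden layers of width $W$. All weights are unrestricted.

**Proposition 2.2.**

(a) $\mathcal N_n^\kappa\subset\mathcal Q(\kappa(n+1))$ and $\mathcal N^{\rm ReLU}_{W,L}\subset\mathcal Q((W+1)^L)$.

(b) Fix an architecture $\mathcal N$ with tanh or ReLU$^\kappa$ activations, and a function $\phi$ that is real analytic near $\overline\Omega$. Then $\{q-\lambda\phi:q\in\mathcal N,\ \lambda\in\mathbb R\}\subset\mathcal Q(D)$ for some finite $D$. The partial derivatives of these functions are continuous almost everywhere and form classes of finite pseudo-dimension.

*Proof.* (a) On a line, a shallow network has at most $n+1$ polynomial pieces of degree at most $\kappa$. Each piece needs at most $\kappa$ intervals. In a ReLU network, each layer splits each affine piece into at most $W+1$ pieces, as in [19].

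(b) The family is definable, jointly in $x$ and its parameters, in the o-minimal structure $\mathbb R_{\rm an,exp}$ [10]. On a segment, consider the points near which the restriction is not $C^{k+1}$, or near which the sign of its derivative of order $k+1$ is not constant. These points form a definable family of finite sets, so their number is uniformly bounded. The last two assertions follow from $C^1$ cell decomposition and the finite VC dimension of definable families. See [9, Chapters 3, 5 and 7] for these facts. ∎

## 3. Discrete residual control without a pressure norm

**Theorem 3.1.** Let $\boldsymbol u$ solve (1.1) with $\boldsymbol f=\boldsymbol f_0+\nabla\phi$, where $\phi\in C^1(\overline\Omega)$. Let $\boldsymbol v\in\boldsymbol H^1(\Omega)$ satisfy $\|\boldsymbol f_0-\mathcal A\boldsymbol v\|_{\mathcal B}\le M$ with $M>0$, and let $q-\phi\in\mathcal Q(D)$. Put $\delta=\|\boldsymbol f-\mathcal A\boldsymbol v-\nabla q\|_{\gamma,\mathcal X_h}$. Then
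$$
\|\boldsymbol u-\boldsymbol v\|_{\boldsymbol H^1}\lesssim M^{1-\theta}(D\delta)^\theta+M(Dh)^\tau+\mathcal C(\boldsymbol v). \tag{3.1}
$$

Since gradients vanish in $\boldsymbol V'$, this follows from (2.1) and the next theorem, applied to $(\boldsymbol f_0-\mathcal A\boldsymbol v)/M$ and $(q-\phi)/M$. That theorem allows the residual to be clipped, which Section 5 will need.

**Theorem 3.2.** Let $\|\boldsymbol r\|_{\mathcal B}\le1$ and $q\in\mathcal Q(D)$. Put $\rho=\min\{|\boldsymbol r-\nabla q|,1\}$ and $\delta=\|\rho\|_{\gamma,\mathcal X_h}$. Then
$$
\|\boldsymbol r\|_{\boldsymbol V'}\lesssim(D\delta)^\theta+(Dh)^\tau. \tag{3.2}
$$

The idea is that, apart from $O(D)$ edges on each grid line, the samples either control the increment of $q$ or record a large residual. We alter the test function so that it varies only across edges of the first kind. Summation by parts then removes $q$.

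### 3.1. Smoothing at two scales

Extend $\boldsymbol r$ boundedly to $\mathbb R^d$, and take a Littlewood–Paley decomposition $\boldsymbol r=\sum_{j\ge0}\boldsymbol r_j$ with $\|\boldsymbol r_j\|_{L^p}\lesssim2^{-js}$. For $h\le w\le1$ put
$$
\boldsymbol F=\sum_{2^j\le1/h}\boldsymbol r_j,\qquad b=\operatorname{curl}\sum_{2^j\le1/w}\boldsymbol r_j,\qquad a=\operatorname{curl}\boldsymbol F-b .
$$
Write $[y]_t(x)$ for the supremum of $|y|$ over the points within distance $t$ of $x$, and set
$$\eta=[\boldsymbol r-\boldsymbol F]_{2kh}+h^k[\nabla^k\boldsymbol F]_{2kh}.$$

**Lemma 3.3.** We have $\|\boldsymbol F\|_{L^\infty}+w\|b\|_{L^\infty}\lesssim1$ and
$$
\|\eta\|_{L^p(\mathbb R^d)}\lesssim h^s,\qquad \|\eta\|_{L^{6/5}(\Omega)}\lesssim h^\tau,\qquad \big\|[a]_{kh}+w^k[\nabla^kb]_{3w}\big\|_{L^p(\mathbb R^d)}\lesssim w^{s-1}.
$$

*Proof.* The Bernstein and Peetre maximal inequalities [20, Sections 1.3–1.4] give
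$$
\big\|[\nabla^i\boldsymbol r_j]_t\big\|_{L^p}\lesssim(1+2^jt)^{d/p}\,2^{j(i-s)}
$$
for $t\le2^{-j}$. For larger $t$, cover a cube of radius $t$ by $O((2^jt)^d)$ cubes of radius $2^{-j}$.

The two $L^p$ bounds now follow by summing geometric series, using $s>d/p$, $s>1$ and $k>s$. The $L^\infty$ bounds follow from $\|\nabla^i\boldsymbol r_j\|_{L^\infty}\lesssim2^{j(i-s+d/p)}$.

The $L^{6/5}$ bound is immediate if $p\ge6/5$. Otherwise $B^s_{p,\infty}\subset B^{s'}_{6/5,\infty}$ with $s'=s-d(1/p-5/6)$. Here $s'>5d/6$ and $s'\ge s-\frac12\ge\tau$, so we may apply the first bound with the indices $(s',6/5)$. ∎

### 3.2. Integrals over grid edges

Let $C_1=1+\|\boldsymbol r\|_{L^\infty}\lesssim1$. Fix a grid line with unit tangent $\boldsymbol t$, and let $q'$ be the derivative of $q$ along it.

On each interval of Definition 2.1, $(q')^{(k)}$ has one sign. A monotone function changes sign at most once. By induction, the interval therefore splits into at most $2^{k-1}$ parts on which $q'$ is monotone. Splitting each part into at most three, we obtain a partition of the line into $O(D)$ intervals. In the interior of each, either $|q'|\le C_1$ throughout or $|q'|>C_1$ throughout. We call these intervals *tame* and *steep*, respectively.

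The *stencil* of an edge $e=[x_i,x_{i+1}]$ is $[x_{i-k+1},x_{i+1}]$. The edge is *tame* or *steep* if its stencil lies in the interior of an interval of that type. Otherwise it is *broken*. This classification has the following property.

**(P)** Each grid line has at most $D_1$ broken edges, where $D_1\asymp D$ is an integer. Consecutive unbroken edges on a line have the same type.

Let $\Delta_eq$ be the increment of $q$ along $e$. Let $R(x)$ be the sum of $\rho$ over the grid points within distance $2kh$ of $x$. Then $\|R\|_{L^\gamma(\mathbb R^d)}\lesssim\delta$.

**Lemma 3.4.** Let $\operatorname{dist}(x,e)\le kh$. If $e$ is steep, then $R(x)\ge1$. If $e$ is tame, then
$$
\Big|\int_e\boldsymbol F\cdot\boldsymbol t-\Delta_eq\Big|\lesssim h\,\big(R(x)+\eta(x)\big).
$$

*Proof.* The stencil lies within distance $2kh$ of $x$. If $e$ is steep, then $\rho=1$ at its endpoints, which gives the first claim.

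Let $e$ be tame. At the nodes of the stencil, $|q'-\boldsymbol r\cdot\boldsymbol t|\le2C_1\rho$. Let $P$ be the Taylor polynomial of degree $k-1$ of $\boldsymbol F\cdot\boldsymbol t$ along the line at $x_i$. Then $|\boldsymbol F\cdot\boldsymbol t-P|\lesssim\eta(x)$ on the stencil. Hence $y=q'-P$ satisfies $|y|\lesssim R(x)+\eta(x)$ at the nodes, and $y^{(k)}$ has one sign.

Let $P_1$ and $P_2$ be the polynomials of degree less than $k$ that interpolate $y$ at $x_{i-k+1},\dots,x_i$ and at $x_{i-k+2},\dots,x_{i+1}$, respectively. At a point $t$ inside $e$, each interpolation error has the form
$$\frac{y^{(k)}(\xi)}{k!}\prod_j(t-x_j).$$
The product is positive for $P_1$ and negative for $P_2$. Thus $y(t)$ lies between $P_1(t)$ and $P_2(t)$, so $|y|\lesssim R(x)+\eta(x)$ on $e$. Integrating over $e$ proves the claim. ∎

### 3.3. A planar estimate

Let $S=(0,1)^2$. For measurable $G\ge0$ on $\mathbb R^2$, put $\|G\|_{(w)}=\sup_{|E|\le w}\int_EG$.

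**Lemma 3.5.** There is an integer $C_0\ge k$, depending only on $k$, for which the following holds. Let the edges of the grid of spacing $h$ in $\overline S$ be classified so that (P) holds. Let $K\ge1$ be an integer, and suppose that
$$\ell=Kh,\qquad\mu=C_0D_1,\qquad w=\mu\ell\le1.$$
Let $q$ be a function on the nodes. Let $\boldsymbol F$ and $b$ be smooth on $\mathbb R^2$, with $\operatorname{curl}\boldsymbol F=a+b$, $|\boldsymbol F|\lesssim1$ and $|b|\lesssim1/\ell$. Suppose that $G\ge0$ satisfies, for every $x$:

1. $|a(x)|+w^k[\nabla^kb]_{2w}(x)\lesssim G(x)$;
2. $|\int_e\boldsymbol F\cdot\boldsymbol t-\Delta_eq|\lesssim h\ell\,G(x)$ for every tame edge $e$ within distance $h$ of $x$;
3. $\ell\,G(x)\ge1$ if a steep edge lies within distance $h$ of $x$.

Then, for all $\chi\in C_c^\infty(S)$,
$$
\Big|\int_S\chi\operatorname{curl}\boldsymbol F\Big|\lesssim\|\chi\|_{W^{1,4}(S)}\,\|G\|_{(w)} .
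$$

*Proof.* See Appendix A. ∎

### 3.4. Proof of Theorem 3.2

**Choice of scales.** Set
$$w_*=\max\{Dh,\ (D\delta)^{1/(\tau+1/\gamma)}\}.$$
We must show that $\|\boldsymbol r\|_{\boldsymbol V'}\lesssim w_*^\tau$. Take $\mu=C_0D_1$, $K=\lceil w_*/(\mu h)\rceil$, $\ell=Kh$ and $w=\mu\ell$. Then $w\asymp w_*$, $w/\ell\asymp D$ and $kh\le w$. If $w>1$ the claim is trivial, so assume $w\le1$.

Define $G=G_1+G_2$ by
$$
G_1=R/\ell,\qquad G_2=\eta/\ell+[a]_{kh}+w^k[\nabla^kb]_{3w}.
$$
Since $h^s/\ell\le w^{s-1}$, Lemma 3.3 gives
$$
w^{1-1/\gamma}\|G_1\|_{L^\gamma}+w^{1-1/p}\|G_2\|_{L^p}\lesssim D\delta\,w^{-1/\gamma}+w^\tau\lesssim w_*^\tau. \tag{3.3}
$$

**Reduction to potentials.** By Lemma 3.3 and $H^1\subset L^6$, we have $\|\boldsymbol r-\boldsymbol F\|_{\boldsymbol V'}\lesssim h^\tau$. The domain $\Omega$ is convex. Hence, by [6], every $\boldsymbol z\in\boldsymbol V$ can be written as
$$
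\boldsymbol z=\sum_{i<j}(\partial_j\chi_{ij}\,\boldsymbol e_i-\partial_i\chi_{ij}\,\boldsymbol e_j),\qquad\chi_{ij}\in H^2_0(\Omega),\quad\|\chi_{ij}\|_{H^2}\lesssim\|\boldsymbol z\|_{\boldsymbol H^1}.
$$
By symmetry and density, it suffices to prove
$$
\Big|\int_\Omega(F_1\partial_2\chi-F_2\partial_1\chi)\Big|\lesssim w_*^\tau\qquad\text{for }\chi\in C_c^\infty(\Omega),\ \|\chi\|_{H^2}\le1. \tag{3.4}
$$

**Case $d=2$.** Lemmas 3.3 and 3.4 verify the hypotheses of Lemma 3.5, and $H^2\subset W^{1,4}$. By Hölder's inequality, $\|G\|_{(w)}$ is at most the left side of (3.3). This proves (3.4).

**Case $d=3$.** Write $x=(x',x_3)$. For each $x_3\in(0,1)$, choose $k$ consecutive grid values $y_1,\dots,y_k\in[0,1]$ within distance $kh$ of $x_3$. Lagrange interpolation gives
$$
\boldsymbol F(x',x_3)=\sum_{i=1}^kL_i(x_3)\,\boldsymbol F(x',y_i)+O(\eta(x)),\qquad|L_i(x_3)|\lesssim1 .
$$
The remainder contributes $\lesssim\|\eta\|_{L^{6/5}(\Omega)}\|\nabla\chi\|_{L^6}\lesssim h^\tau$ to (3.4).

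Apply Lemma 3.5 in the grid plane at height $y_i$. We use the field $(F_1,F_2)(\cdot,y_i)$, the third components of $a$ and $b$, the majorant $G(\cdot,x_3)$ and the test function $\chi(\cdot,x_3)$. The hypotheses hold because $|y_i-x_3|\le kh\le w$.

The trace theorem gives $\|\chi(\cdot,x_3)\|_{W^{1,4}(S)}\lesssim1$ uniformly in $x_3$. The main term is therefore
$$\lesssim\int_0^1\|G(\cdot,x_3)\|_{(w)}\,dx_3.$$
Hölder's inequality, first in $x'$ and then in $x_3$, bounds this by the left side of (3.3). ∎

## 4. Lower bounds and sharp rates

### 4.1. Staircase pressures

Let $H\in C^k(\mathbb R)$ equal $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. On $[0,1]$ let $H(t)=c\int_0^ty^k(1-y)^k\,dy$, a polynomial of degree $2k+1$.

We say that a class $\mathcal Q$ *has $n$ steps* if, for all $\xi,\lambda\in\mathbb R$, all $w>0$ and every finite $\mathcal X\subset\overline\Omega$, some $q\in\mathcal Q$ is smooth near $\mathcal X$ and satisfies
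$$
\nabla q(x)=\lambda\,H\Big(\frac{\lfloor nt\rfloor}{n}\Big)\boldsymbol e_2,\qquad t=\frac{x_1-\xi}{w},\qquad x\in\mathcal X. \tag{4.1}
$$
It has $n$ steps *approximately* if (4.1) can be met to any prescribed accuracy.

**Lemma 4.1.** The class $\mathcal N^\kappa_{2\kappa n}$ has $n$ steps. Let $B\ge2$ and $J\ge1$ be integers, and let $W\ge4B+3$ and $L\ge(2k+1)J$. Then $\mathcal N^{\rm ReLU}_{W,L}$ has $B^J$ steps. The tanh networks of any width $\ge3W$ and any depth $\ge2L$ have $B^J$ steps approximately.

*Proof.* See Appendix B. ∎

### 4.2. A hidden shear force

**Theorem 4.2.** Let $n$ be a power of two, and let $\mathcal Q$ have $n$ steps. For every finite $\mathcal X\subset\overline\Omega$ and every $\delta\ge0$,
$$
\mathcal E(\mathcal Q,\mathcal X,\delta)\gtrsim\min\{1,(n\delta)^\theta\},\qquad \mathcal E(\mathcal Q,\mathcal X_h,\delta)\gtrsim\min\{1,(nh)^\tau\}. \tag{4.2}
$$
If $\mathcal Q$ has $n$ steps approximately, both bounds hold for $\delta>0$.

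*Proof.* For $0<w\le\frac14$ and $\frac14\le\xi\le\frac34-w$, take
$$
\boldsymbol f=c_0w^\tau H\Big(\frac{x_1-\xi}{w}\Big)\boldsymbol e_2,\qquad\boldsymbol g=0,\qquad\boldsymbol v=0 .
$$

**The force is admissible.** A $k$th difference of $\boldsymbol f$ with step of length at most $t$ is supported in a slab of width $O(w+t)$. Its size is $\lesssim c_0w^\tau\min\{1,(t/w)^k\}$. Hence
$$\omega_k(\boldsymbol f,t)_p\lesssim c_0w^{s-1/p}(w+t)^{1/p}\min\{1,(t/w)^k\}\lesssim c_0t^s.$$
Thus $\|\boldsymbol f\|_{\mathcal B}\le1$ for a small fixed $c_0$.

**The velocity is large.** Fix $0\le\chi\in C_c^\infty(\Omega)$ with $\chi=1$ on $[\frac14,\frac34]^d$, and let $\boldsymbol z=\partial_2\chi\,\boldsymbol e_1-\partial_1\chi\,\boldsymbol e_2\in\boldsymbol V$. By (2.1),
$$
\|\boldsymbol u-\boldsymbol v\|_{\boldsymbol H^1}\gtrsim\int_\Omega\boldsymbol f\cdot\boldsymbol z=\int_\Omega\chi\,\partial_1f_2\ge2^{1-d}c_0w^\tau. \tag{4.3}
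$$

**The sampled residual is small.** Choose $q$ by (4.1) with $\lambda=c_0w^\tau$. On $\mathcal X$ we have $|\boldsymbol f-\nabla q|\lesssim w^\tau/n$. The residual vanishes at the points outside the slab $\xi<x_1<\xi+w$, and also at the points where $nt\in\mathbb Z$.

There are at least $1/(4w)$ disjoint admissible slabs. One of them contains at most a fraction $4w$ of the points of $\mathcal X$. For that slab,
$$\|\boldsymbol f-\nabla q\|_{\gamma,\mathcal X}\lesssim w^{\tau+1/\gamma}/n.$$
For $\delta>0$, choose $w=\min\{\frac14,\,c\,(n\delta)^{1/(\tau+1/\gamma)}\}$ with $c$ small. The sampled residual is then at most $\delta/2$, and (4.3) gives the first bound in (4.2). For $\delta=0$ that bound is trivial.

On the grid, let $n'$ be the largest power of two not exceeding $\min\{n,N/4\}$. Take $w=n'h$, and let $\xi$ be a grid value in $[\frac14,\frac12]$. Since $n'$ divides $n$, we have $nt\in\mathbb Z$ at every node. The sampled residual is therefore zero, and (4.3) gives the second bound.

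In the approximate case, meet (4.1) with accuracy $\delta/2$. ∎

### 4.3. Sharp rates

Put $\Psi(D)=\min\{1,(D\delta)^\theta+(Dh)^\tau\}$.

**Theorem 4.3.** The following hold uniformly in $h$, in $\delta\ge0$ and in the size of the class. The constant $c>0$ depends only on $k$.

(a) For $n\ge2\kappa$ and $D\ge3$,
$$
\mathcal E(\mathcal N_n^\kappa,\mathcal X_h,\delta)\asymp\Psi(n),\qquad\mathcal E(\mathcal Q(D),\mathcal X_h,\delta)\asymp\Psi(D).
$$

(b) For $W\ge11$ and $L\ge2k+1$,
$$
\Psi(W^{cL})\lesssim\mathcal E(\mathcal N^{\rm ReLU}_{W,L},\mathcal X_h,\delta)\lesssim\Psi\big((W+1)^L\big).
$$

(c) For $W\ge33$, $L\ge4k+2$ and $\delta>0$,
$$\mathcal E(\mathcal N^{\tanh}_{W,L},\mathcal X_h,\delta)\gtrsim\Psi(W^{cL}).$$

*Proof.* The upper bounds follow from Theorem 3.1 with $\phi=0$ and $M=2$, together with Proposition 2.2 and $\mathcal E\lesssim1$. The lower bounds follow from Theorem 4.2 and Lemma 4.1, with the following choices.

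In (a), use the largest power of two not exceeding $n/(2\kappa)$ as the number of steps. For $\mathcal Q(D)$, note that $\mathcal N^1_{D-1}\subset\mathcal Q(D)$.

In (b), let $B$ be the largest power of two with $4B+3\le W$, and let $J=\lfloor L/(2k+1)\rfloor$. Then $B\ge W^{1/5}$ and $J\ge L/(4k+2)$.

In (c), make the same choice with $\lfloor W/3\rfloor$ and $\lfloor L/2\rfloor$ in place of $W$ and $L$. ∎

Since $h\asymp m^{-1/d}$, part (a) shows that $\mathcal E(\mathcal N_n^\kappa,\mathcal X_h,0)\to0$ if and only if $n=o(m^{1/d})$. It also gives the exact cost of removing the pressure from the norm in [17, Theorems 3.5 and 4.2]. Even at fixed width, the linear dependence on $\delta$ becomes $\delta^\theta$ with $\theta<1$, and $m^{-s/d}$ becomes $m^{-(s-1/p)/d}$.

**Remark 4.4.** No such estimate holds for the pressure error. Choose $\xi\in(0,1)$ different from the first coordinates of the points of $\mathcal X$. For large $\Lambda$, the function $(1+\Lambda(x_1-\xi))_+-(\Lambda(x_1-\xi))_+$ is nonconstant and has zero gradient on $\mathcal X$. Any multiple of it can be added to $q$ without changing the loss.

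## 5. Random collocation points

Suppose that $q\in\mathcal Q(D)$ and that $\nabla q$ is continuous almost everywhere. Then $\rho^\gamma$ is Riemann integrable, and letting $h\to0$ in (3.2) gives
$$
\|\boldsymbol r\|_{\boldsymbol V'}\lesssim\Big(D\,\big\|\min\{|\boldsymbol r-\nabla q|,1\}\big\|_{L^\gamma(\Omega)}\Big)^\theta\qquad\text{for }\|\boldsymbol r\|_{\mathcal B}\le1. \tag{5.1}
$$
This puts a quantitative limit on Alberti's theorem. A smooth field with nonzero curl stays at distance at least $c(\boldsymbol r)/D$ from these gradients, in the metric $\int\min\{|\cdot|,1\}$ of convergence in measure. Because the integrand is bounded, (5.1) transfers to random points without any bound on the weights.

**Theorem 5.1.** Let $\mathcal Q\subset\mathcal Q(D)$ be one of the families in Proposition 2.2. Let $d_{\mathcal Q}\ge1$ bound the pseudo-dimension of each class $\{\partial_iq:q\in\mathcal Q\}$. Let $\mathcal X$ consist of $m\ge2$ independent uniform points in $\Omega$, and put
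$$
\varepsilon_m=m^{-s/(\gamma s+d)}+\Big(\frac{d_{\mathcal Q}\log m}{m}\Big)^{1/\gamma}.
$$
With probability at least $1-1/m$, simultaneously for all $\|\boldsymbol r\|_{\mathcal B}\le1$ and all $q\in\mathcal Q$,
$$
\|\boldsymbol r\|_{\boldsymbol V'}\lesssim\big(D\,\|\boldsymbol r-\nabla q\|_{\gamma,\mathcal X}+D\varepsilon_m\big)^\theta .
$$
In particular, for $\mathcal Q=\mathcal N_n^\kappa$ with $n\ge2\kappa$, on this event
$$\mathcal E(\mathcal Q,\mathcal X,\delta)\asymp\min\{1,(n\delta)^\theta\}\qquad\text{for all }\delta\ge\varepsilon_m.$$

*Proof.* We use two results of Haussler [13]. For a class $\mathcal H$, let $\mathsf N(t)$ be its $L^1$ covering number at radius $t\in(0,1]$, maximized over empirical measures.

- If $\mathcal H$ is $[-1,1]$-valued with pseudo-dimension at most $d_{\mathcal Q}$, then $\mathsf N(t)\le(C/t)^{2d_{\mathcal Q}}$.
- If $\mathcal H$ is a Borel-parametrized class of $[0,1]$-valued functions, then $\int y\le\frac3m\sum_iy(x_i)+t$ for all $y\in\mathcal H$, except with probability at most $C\,\mathsf N(ct)e^{-cmt}$.

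Let $\varepsilon=C_2\varepsilon_m$ with $C_2$ large. We may assume $\varepsilon\le1$. The unit ball of $\mathcal B$ has an $\varepsilon$-net in the uniform norm with at most $\exp(C\varepsilon^{-d/s})$ elements [11].

For an element $\boldsymbol r'$ of the net, let $\mathcal H=\{\min\{|\boldsymbol r'-\nabla q|,1\}^\gamma:q\in\mathcal Q\}$. Its members are a fixed Lipschitz function of the components $r_i'-\partial_iq$ clipped to $[-1,1]$. Changing sign, adding a fixed function and clipping do not increase pseudo-dimension. Hence $\mathsf N(t)\le(C/t)^{Cd_{\mathcal Q}}$.

Take $t=\varepsilon^\gamma\ge1/m$ and a union bound over the net. The failure probability is at most
$$
\exp\big(C\varepsilon^{-d/s}+Cd_{\mathcal Q}\log m-cm\varepsilon^\gamma\big),
$$
which is at most $1/m$ if $C_2$ is large. Outside this event, the triangle inequality gives
$$\big\|\min\{|\boldsymbol r-\nabla q|,1\}\big\|_{L^\gamma}\lesssim\|\boldsymbol r-\nabla q\|_{\gamma,\mathcal X}+\varepsilon$$
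for all $\boldsymbol r$ and $q$. Now apply (5.1). The last assertion follows from (2.1), Lemma 4.1 and Theorem 4.2. ∎

## 6. Examples

### 6.1. Example 1: a large gradient force

The no-flow test of [14], used in [17, Section 6.2], has $d=2$, $\boldsymbol g=0$ and
$$\boldsymbol f=\mathrm{Ra}\,\nabla\big(x_2^3-\tfrac12x_2^2+x_2\big).$$
Thus $\boldsymbol u=0$. Fix any tanh architecture for the pressure. By Proposition 2.2(b), estimate (3.1) holds with $\boldsymbol f_0=0$, with any $M\ge\|\mathcal A\boldsymbol v\|_{\mathcal B}$, and with $D$ independent of $\mathrm{Ra}$ and of the pressure weights.

So the velocity error guaranteed by given values of $\delta$, $M$ and $\mathcal C(\boldsymbol v)$ does not grow with $\mathrm{Ra}$, although the loss involves no curl.

### 6.2. Example 2: a hidden rotational force

Let $d=2$, $\boldsymbol f=(0,x_1)$ and $\boldsymbol g=0$. Since $\operatorname{curl}\boldsymbol f=1$, the velocity is not zero. Apply the multiplication block of Appendix B with $B=2$, $t=x_1$ and $y=x_2$. It gives a network $q\in\mathcal N^{\rm ReLU}_{11,J}$ such that
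$$\nabla q=(0,\,2^{-J}\lfloor2^Jx_1\rfloor)$$
on any prescribed finite set. The pair $(0,q)$ has sampled residual at most $2^{-J}$, however many points are used.

On the grid with $h=2^{-J}$, every term of the loss vanishes. Hence $(0,q)$ is a global minimizer, and it remains one after adding any nonnegative velocity penalty that vanishes at zero. For instance, 110 pressure neurons hide this force on a grid of more than $10^6$ points. The curl loss of [17] does detect it.

## 7. Conclusion

The sampled velocity–pressure loss controls the velocity without any norm of the pressure, provided that the pressure oscillates a limited number of times along lines. For shallow ReLU$^\kappa$ networks on tensor grids, we have determined this control up to constants in the width, the loss and the number of points. Depth weakens it exponentially.

Three quantities remain undetermined: the constant in the exponent for deep ReLU networks, the optimal dependence on the architecture for tanh networks, and the best sampling term for random points.

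## Appendix A. Proof of Lemma 3.5

Normalize $\|\chi\|_{W^{1,4}}=1$ and extend $\chi$ by zero. Then $|\chi|\lesssim1$. We call the squares of the $h$-grid *cells*.

**Summation by parts.** Let $\varphi$ be constant on each cell and zero outside $S$. Suppose that its jump $[\![\varphi]\!]_e$ vanishes unless $e$ is tame. Apply Stokes' theorem on each cell. The increments of $q$ around a cell sum to zero, so
$$
\int\varphi\operatorname{curl}\boldsymbol F=\sum_e\pm[\![\varphi]\!]_e\Big(\int_e\boldsymbol F\cdot\boldsymbol t-\Delta_eq\Big).
$$
Let $c(e)$ be either of the two cells adjacent to $e$. Hypothesis 2 and $h\ell=Kh^2$ give
$$
\Big|\int\varphi\operatorname{curl}\boldsymbol F\Big|\lesssim\sum_eK\,\big|[\![\varphi]\!]_e\big|\int_{c(e)}G. \tag{A.1}
$$

**Classification of blocks.** A *block* is a square $I=\ell(j+[0,1]^2)$, $j\in\mathbb Z^2$, that meets $S$. Let $I^*$ be the concentric square of side $3\ell$.

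- $I$ is *exceptional* if $I^*\not\subset\overline S$, or if more than $K/4$ grid lines of one direction have a broken edge in $I^*$.
- A nonexceptional block is *steep* if more than $K/4$ grid lines of one direction cross $I^*$ entirely along steep edges.
- Every other block is *regular*.

By (P), if $I$ is regular, all but at most $K/2$ of the grid lines of each direction that meet $I^*$ cross it entirely along tame edges.

The squares $I^*$ of one row of blocks meet at most $4K$ horizontal grid lines. These lines carry at most $4KD_1$ broken edges, and each edge lies in at most three of the squares. So at most $48D_1$ blocks of the row are exceptional because of horizontal edges. At most three more have $I^*$ protruding to the left or right of $S$. The same count holds for columns and vertical edges.

It follows that the exceptional blocks have total area $\lesssim D_1\ell\le w$. It also follows that a $\mu\times\mu$ array of blocks contains at most $102D_1\mu$ exceptional ones. This is at most $\mu^2/4$ once $C_0\ge408$.

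If $I$ is steep, hypothesis 3 gives
$$
|\{x\in I^*:\ell G(x)\ge1\}|\gtrsim\ell^2. \tag{A.2}
$$
Suppose the steep blocks have total area greater than $w$. Then $\|G\|_{(w)}\gtrsim w/\ell\ge1$, and the lemma follows from
$$\Big|\int\chi\operatorname{curl}\boldsymbol F\Big|\le\|\boldsymbol F\|_{L^\infty}\|\nabla\chi\|_{L^1}\lesssim1.$$
We may therefore assume that the union $U$ of the nonregular blocks satisfies $|U|\lesssim w$.

**Bumps that jump only across tame edges.** Let $I$ be regular. Choose a random grid rectangle that contains $I$ and is contained in $I^*$, as follows. Each side has $K+1$ possible positions, and more than $K/2$ of them lie on lines that are tame throughout $I^*$. Choose the four sides independently and uniformly among these positions.

Let $\varphi_I$ be the expected indicator function of the rectangle. Then $1_I\le\varphi_I\le1_{I^*}$. Its jumps occur only across tame edges and have size at most $2/K$. By (A.1) and hypothesis 1, $|\int\varphi_Ib|\lesssim\int_{I^*}G$. The mean value theorem gives a point $y_I\in I^*$ with
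$$
|b(y_I)|\lesssim\ell^{-2}\int_{I^*}G. \tag{A.3}
$$
For a steep block, (A.3) holds at any point $y_I\in I^*$, by (A.2) and $|b|\lesssim1/\ell$.

**A pointwise bound for the curl.** Fix $x\in S$. Let $Z$ be the square of side $4w$ centered at $x$, and put $\overline G(x)=w^{-2}\int_ZG$. Choose a $\mu\times\mu$ array of blocks that contains $x$. All its squares $I^*$ lie in $Z$, and $\sum_I\int_{I^*}G\le9\int_ZG$.

Discard the exceptional blocks. Discard also the blocks with $\ell^{-2}\int_{I^*}G>36\,\overline G(x)$, of which there are at most $\mu^2/4$. At least $\mu^2/2$ blocks remain, and for these $|b(y_I)|\lesssim\overline G(x)$.

Let $P$ be the Taylor polynomial of $b$ at $x$ of degree $k-1$. Hypothesis 1 gives $|b-P|\lesssim G(x)$ on $Z$. By Markov's inequality for polynomials, on the remaining blocks
$$
|P|\le C\big(G(x)+\overline G(x)\big)+C_k\,\mu^{-1}\|P\|_{L^\infty(Z)},
$$
where $C_k$ depends only on $k$.

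These blocks fill at least $1/32$ of $Z$. By the Remez inequality [4], $\|P\|_{L^\infty(Z)}$ is at most a constant, depending only on $k$, times the supremum of $|P|$ over such a subset. For large $C_0$, the last term above can therefore be absorbed. Since $P(x)=b(x)$ and $|a|\lesssim G$, we obtain
$$
|\operatorname{curl}\boldsymbol F|\lesssim G+\overline G\quad\text{on }S. \tag{A.4}
$$

**Replacement of the test function.** Let $c_I$ be the center of $I$. With sums over the regular blocks, define
$$
\psi_I=\frac{\varphi_I}{\max\{1,\sum_{I'}\varphi_{I'}\}},\qquad\widetilde\chi=\sum_I\chi(c_I)\,\psi_I .
$$
At most nine terms are nonzero on any cell. Each $\psi_I$ jumps only across tame edges, and by $O(1/K)$. Moreover $\sum_I\psi_I\le1$, with equality on the regular blocks.

For $x\in S$, let $\zeta(x)$ be $1_U(x)$ plus the oscillation of $\chi$ over the points within distance $4\ell$ of $x$. Put $\zeta=0$ outside $S$. By Morrey's inequality, this oscillation is $\lesssim\ell^{1/2}$ times the $L^4$ norm of $\nabla\chi$ on the same square. Its $L^4(S)$ norm is thus $\lesssim\ell$. Consequently,
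$$
0\le\zeta\lesssim1,\qquad\int\zeta\lesssim w,\qquad|\chi-\widetilde\chi|\lesssim\zeta .
$$

We claim that each edge $e$ has an adjacent cell $c(e)$ on which $K\,|[\![\widetilde\chi]\!]_e|\lesssim\zeta$. If both adjacent cells lie in regular blocks, the jumps of the $\psi_I$ sum to zero. We may then subtract a local value of $\chi$ from all the coefficients $\chi(c_I)$, and the claim follows. Otherwise one adjacent cell lies in $U\cap\overline S$, where $\zeta\ge1$, and we choose that cell.

Apply (A.1) to $\widetilde\chi$, and use (A.4) for the term with $\chi-\widetilde\chi$. With $\overline\zeta$ defined in the same way as $\overline G$, Fubini's theorem gives
$$
\Big|\int\chi\operatorname{curl}\boldsymbol F\Big|\lesssim\int\zeta\,(G+\overline G)=\int(\zeta+\overline\zeta)\,G .
$$
The weight $\zeta+\overline\zeta$ is bounded by a constant and has integral $\lesssim w$. By the bathtub principle, the right side is $\lesssim\|G\|_{(w)}$. ∎

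## Appendix B. Proof of Lemma 4.1

Since $\mathcal X$ is finite, we can choose $\epsilon>0$ so that $t_0=t+\epsilon$ satisfies $nt_0\notin\mathbb Z$ and $\lfloor nt_0\rfloor=\lfloor nt\rfloor$ on $\mathcal X$. Let $T$ be $\lfloor nt_0\rfloor/n$ clipped to $[0,1]$. This function is locally constant near $\mathcal X$. It therefore suffices to realize $x_2H(T)$ near $\mathcal X$.

We use the gate
$$
(y+\Lambda z)_+-(\Lambda z)_+=y\,1_{\{z>0\}}\qquad\text{if }\Lambda|z|>|y|. \tag{B.1}
$$
Every argument $z$ below is nonzero on $\mathcal X$. Hence (B.1) holds near $\mathcal X$ for large $\Lambda$.

**Shallow networks.** We have
$$
x_2H(T)=\sum_{j=1}^n\Big(H\big(\tfrac jn\big)-H\big(\tfrac{j-1}n\big)\Big)\,x_2\,1_{\{t_0>j/n\}}.
$$
This takes $n$ gates, or $2n$ ReLU neurons.

For $\kappa>1$, replace $z_+$ in (B.1) by the forward difference of order $\kappa-1$, with unit step, of $z_+^\kappa/\kappa!$. This function uses $\kappa$ neurons, vanishes for $z\le1-\kappa$, and has slope one for $z\ge0$. So (B.1) remains valid when $\Lambda|z|>|y|+\kappa$.

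**Deep ReLU networks.** Let $n=B^J$. We use digit extraction, a technique going back to [2]. For $j=1,\dots,J$ put
$$
d_j=\sum_{i=1}^{B-1}1_{\{Bt_{j-1}>i\}},\qquad t_j=Bt_{j-1}-d_j .
$$
No threshold is met on $\mathcal X$, because $nt_0\notin\mathbb Z$. For $0<t_0<1$, the $d_j$ are the digits of $t_0$ in base $B$. They all equal $0$ if $t_0<0$, and they all equal $B-1$ if $t_0>1$. In every case,
$$
yT=\sum_{j=1}^JB^{-j}\,y\,d_j+n^{-1}y\,1_{\{t_0>1\}} .
$$
Layer $j$ computes $d_j$ and $yd_j$ with $4(B-1)$ neurons. The last term needs two more neurons. Five neurons, through $z=(z+\Lambda)_+-\Lambda$, carry $x_2$, $t_0$, $t_{j-1}$, $y$ and the partial sum. This gives a *multiplication block* $y\mapsto yT$ of width $4B+3$ and depth $J$.

Horner's scheme produces $x_2H(T)$ with $2k+1$ such blocks. Any further layers carry the result unchanged.

**Tanh networks.** In the ReLU network just built, no neuron in use is evaluated at its kink on $\mathcal X$. As $\alpha\to0^+$,
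$$
\alpha^{-1}\tanh(\alpha z)\to z,\qquad\tfrac12\big(1+\tanh(z/\alpha)\big)\to1_{\{z>0\}}
$$
in $C^1_{\rm loc}(\mathbb R\setminus\{0\})$. Also,
$$
\frac{\tanh(1+\alpha y+\alpha z)-\tanh(1+\alpha y)-\tanh(1+\alpha z)+\tanh1}{\alpha^2\tanh''(1)}\to yz
$$
in $C^1_{\rm loc}(\mathbb R^2)$.

Hence $z_+=z\,1_{\{z>0\}}$ is a limit in $C^1_{\rm loc}(\mathbb R\setminus\{0\})$ of tanh networks with two hidden layers of width at most three. Substitute such a network for each ReLU neuron, and fill any remaining layers with the approximate identity. By the chain rule, the gradients converge on $\mathcal X$. ∎
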